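# How Far into the Tail Can Cross-Validation See? A Sharp Threshold for High-Dimensional Ridge Regression with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation residuals are known to estimate the out-of-sample error distribution of ridge regression at fixed probability levels. We ask how small the level can be. The features are Gaussian with unknown, well-conditioned covariance, and their number is proportional to the sample size $n$. The response has bounded moments of all orders and is otherwise arbitrary. The penalty is positive, or zero in the overparametrized regime. Suppose the predictions do not vanish, and the correlation between predictions from two independent training sets tends to $c=1/\cosh\theta\in(0,1)$. We show that a reweighting of leave-one-out cross-validation consistently estimates the mean of any bounded function of the response among the top fraction $n^{-\kappa}$ of predictions, whenever $\kappa<\sinh\theta/\theta$. This range always extends beyond the level $1/n$. For bounded responses, it yields error quantiles at level $n^{-\kappa}$ whose tail probability has vanishing relative error. For $\kappa>\sinh\theta/\theta$, we construct isotropic models with bounded responses, and correlation arbitrarily close to $c$, on which no estimator can do either. We also determine the worst-case exponent of the convergence rate for the first problem.

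## 1 INTRODUCTION

A predictive model is often used only where its predictions are extreme. In screening, for example, a model trained on thousands of examples ranks millions of candidates, and only the top few are acted on. Assessing such a model requires information about an event much rarer than $1/n$.

Patil, Rinaldo and Tibshirani (2022) showed that generalized and leave-one-out cross-validation (GCV and LOOCV) estimate the out-of-sample error distribution of high-dimensional ridge regression, including its quantiles at fixed levels. Their estimators are empirical distributions on $n$ points, so they cannot resolve probabilities below $1/n$. Their theory also lets the response depend arbitrarily on the features. This suggests that $1/n$ is the limit for every method, since the response can be altered on a set of probability $o(1/n)$ without affecting the data.

That argument is correct for a fixed predictor, but it fails for a fitted one. The response distribution is chosen before the training data are drawn. In high dimensions, a constant share of the fitted coefficient vector is estimation noise, so the location of the extreme predictions is partly random. An alteration that reliably affects them must be spread out, and it then leaves a trace in the data.

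In this paper, we determine how far this effect reaches when the features are Gaussian. The answer depends on the *reliability* $c$, the correlation between predictions from two independent training sets. With $\cosh\theta=1/c$, there are two critical exponents for the level $n^{-\kappa}$:

$$\kappa_-(c)=\frac{2\tanh(\theta/2)}{\theta}<1<\kappa_+(c)=\frac{\sinh\theta}{\theta}.\tag{1}$$

| Reliability $c$ | 0.9 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|
| $\kappa_-(c)$ | 0.98 | 0.88 | 0.71 | 0.60 |
| $\kappa_+(c)$ | 1.04 | 1.32 | 2.14 | 3.32 |

### 1.1 Summary of Contributions

All results assume Gaussian features with well-conditioned covariance, responses with bounded moments, nonvanishing predictions, and limiting reliability $c\in(0,1)$. The dimension satisfies $p/n\to\gamma$, and the penalty is $\lambda>0$, or $\lambda=0$ with $\gamma>1$.

- We construct an LOOCV estimator for bounded functionals of the response among the top fraction $\alpha=n^{-\kappa}$ of predictions. It converges at a polynomial rate for every $\kappa<\kappa_+(c)$, without knowing $c$ or the feature covariance (Theorem 1).
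- We prove a matching lower bound for all estimators, on isotropic models with reliability arbitrarily close to any given $c$ (Theorem 2). In this worst-case sense, the usual rate $(n\alpha)^{-1/2}$ has the optimal exponent for $\kappa\le\kappa_-$ and is beaten for $\kappa_-<\kappa<\kappa_+$. Consistency is impossible for $\kappa>\kappa_+$.
- For bounded responses, the same threshold $\kappa_+$ governs the error distribution among the top predictions and the extreme quantiles of the overall error distribution (Corollaries 3 and 4).

### 1.2 Related Work

Distributional guarantees for cross-validation are also available for gradient descent (Patil et al., 2024) and for stable algorithms (Steinberger and Leeb, 2023; Amann et al., 2023). Zou et al. (2026) obtain nearly root-$n$ rates for risk estimation in the proportional regime. These results control absolute errors and are uninformative at levels below $1/n$.

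For rare events, Aghbalou et al. (2022) analyze cross-validation on regions of probability $\alpha$, with errors on the scale $(n\alpha)^{-1/2}$. Jin and Ren (2024) obtain coverage conditional on selection by using calibration points that would also have been selected. Pasche et al. (2025) go beyond $1/n$ by fitting an extreme value model to the scores. We place no model on the dependence of the response on the features, and rely on Gaussian features instead.

Two earlier ideas are close to our mechanism. Shen and Meinshausen (2023) show that noise added before a monotone regression function permits extrapolation. Batenkov et al. (2018) extrapolate entire functions from windowed noisy samples, and also find three regimes. Those works assume the noise or the analyticity. Here it is produced by the fit, and the lower bound must hold against estimators that see all $p$ features.

Several tools are standard. The moment formulas in Lemma 5 are versions of known ridge asymptotics (Dobriban and Wager, 2018; Han and Xu, 2023). Our two-copy argument for projections is in the tradition of Diaconis and Freedman (1984). Hermite perturbations were used in lower bounds for normal mixtures by Kim (2014) and Polyanskiy and Wu (2021). We compare mixtures by the second-moment method (Ingster and Suslina, 2003).

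## 2 PRELIMINARIES

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, collected in $X$ and $y$. The pair $(x_0,y_0)$ is an independent test point. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail function.

### 2.1 Ridge Regression

With $K=XX^\top/n+\lambda I$, the ridge estimator is $\widehat\beta=X^\top K^{-1}y/n$. For $\lambda=0$ and $p>n$, it is the min-norm interpolator. Let $\widehat\beta_{-i}$ omit observation $i$, keeping the normalization $1/n$. The leave-one-out predictions are

$$\widehat y_i=x_i^\top\widehat\beta_{-i}=y_i-[K^{-1}y]_i/[K^{-1}]_{ii}.$$

### 2.2 Out-of-Sample Error at Extreme Predictions

Let $e_\lambda=y_0-x_0^\top\widehat\beta$, and let $P_\lambda$ be its law given $X,y$. Suppose $x_0\sim N(0,\Sigma)$, and put $b=\Sigma^{1/2}\widehat\beta$. If $\bar\Phi(\zeta)=\alpha$, then

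$$S_\zeta=\{x_0^\top\widehat\beta\ge\zeta\|b\|\}$$

is the event that the prediction lies in the top fraction $\alpha$. For measurable $t:\mathbb R\to[-1,1]$, our basic target is

$$T(t,\zeta)=\mathbb E[t(y_0)\mid S_\zeta,X,y].\tag{2}$$

On $S_\zeta$, the prediction equals $\zeta\|b\|+O_P(1/\zeta)$. So, up to a shift, these functionals describe the error distribution on $S_\zeta$.

### 2.3 Reliability and the Rate Exponent

Define

$$\bar b=\mathbb Eb,\qquad s^2=\mathbb E\|b\|^2,\qquad c_n=\|\bar b\|^2/s^2.$$

Then $c_n$ is the correlation between the predictions at $x_0$ from two independent training sets. For $c\in(0,1)$ and $\theta=\operatorname{arccosh}(1/c)$, set

$$\tau(\omega)=1-\frac{\tanh(\omega/2)}{\tanh(\theta/2)},\qquad \mathcal E_c(\kappa)=\max_{0\le\omega\le\theta}\Big\{1-\frac\omega\theta-\kappa\tau(\omega)\Big\}.\tag{3}$$

The expression in braces is concave in $\omega$. It equals $1-\kappa$ at $\omega=0$ and zero at $\omega=\theta$. Its derivatives at these endpoints show that:

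- $\mathcal E_c(\kappa)=1-\kappa$ for $\kappa\le\kappa_-$;
- $\mathcal E_c(\kappa)>\max\{1-\kappa,0\}$ for $\kappa_-<\kappa<\kappa_+$;
- $\mathcal E_c(\kappa)=0$ for $\kappa\ge\kappa_+$.

Also, $\mathcal E_c(\kappa)$ is continuous in $c$ and is less than one for $\kappa>0$.

### 2.4 Proposed Estimator

Let $\widehat s^2=n^{-1}\sum_i\widehat y_i^2$ and $\widehat R=n^{-1}\sum_i(y_i-\widehat y_i)^2$. Let $\widehat R^{\rm sign}$ be the value of $\widehat R$ when the responses are replaced by independent random signs. We estimate the reliability by

$$\widehat c=1-\widehat R\,(1-1/\widehat R^{\rm sign})/\widehat s^2.$$

Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite functions. Given $c$, put $k^2=2\tanh(\theta/2)$ and $J=\lfloor\log n/\theta\rfloor$, and define

$$f_j(z)=\frac{\psi_j(z/k)}{\sqrt{k\phi(z)}},\qquad a_j=\frac1\alpha\int_\zeta^\infty f_j\phi,\qquad h_c=\sum_{j\le J}a_jf_j.\tag{4}$$

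The $f_j$ form an orthonormal basis of $L^2(\phi)$. Thus $h_c$ is a projection of the plug-in weight $\mathbb I\{z\ge\zeta\}/\alpha$. Our estimator is

$$\widehat T(t,\zeta)=\frac1n\sum_{i=1}^nt(y_i)\,h_{\widehat c}(\widehat y_i/\widehat s).\tag{5}$$

We set it to zero if $\widehat c$ is undefined or lies outside $(0,1)$.

## 3 FUNCTIONAL ESTIMATION

Throughout, $p/n\to\gamma\in(0,\infty)$. The penalty is fixed, with either $\lambda>0$, or $\lambda=0$ and $\gamma>1$. The level is $\alpha=\bar\Phi(\zeta)=n^{-\kappa+o(1)}$ for a fixed $\kappa>0$. The data distribution may change with $n$.

**Assumption 1** (Feature distribution)**.** We have $x_i=\Sigma^{1/2}z_i$ with $z_i\sim N(0,I_p)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[r_{\min},r_{\max}]\subset(0,\infty)$.

**Assumption 2** (Response distribution)**.** For each $q$, $\mathbb E|y_i|^q$ is bounded uniformly in $n$.

**Assumption 3** (Nondegeneracy)**.** We have $\liminf s>0$ and $c_n\to c\in(0,1)$.

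**Theorem 1** (Estimation at extreme predictions)**.** *Suppose Assumptions 1 to 3 hold. Let $t=t_n$ be any deterministic sequence of measurable functions with $|t|\le1$. For every $\epsilon\in(0,1/2)$ and all large $n$,*

$$\mathbb P\Big(|\widehat T(t,\zeta)-T(t,\zeta)|>n^{-\mathcal E_c(\kappa)/2+\epsilon}\Big)\le n^{-\epsilon/4}.$$

*In particular, $\widehat T$ is consistent whenever $\kappa<\kappa_+(c)$.*

The response may be a discontinuous function of all $p$ features. When $\kappa>1$, with probability tending to one, no leave-one-out prediction reaches the cutoff $\zeta\|b\|$. The estimator then relies entirely on observations that would not have been selected.

**Proof overview.** Let $U$ be the coordinate of $z_0$ along $\bar b$. The rest of $b$ is nearly orthogonal to every fixed direction. We show that the standardized prediction therefore acts like

$$Z=\sqrt{c_n}\,U+\sqrt{1-c_n}\,\xi,\qquad \xi\sim N(0,1)\text{ independent of }(x_0,y_0),\tag{6}$$

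even after conditioning on an event of probability $n^{-\kappa}$. Mehler's formula diagonalizes the map $g\mapsto\mathbb E[g(U)\mid Z]$, with singular values proportional to $e^{-\theta j/2}$. Hence about $\log n/\theta$ modes can be estimated. The conditional density of $U$ given $Z\ge\zeta$ is concentrated on modes near $\kappa\log n/\sinh\theta$. Comparing these two numbers gives $\kappa_+$. The full proofs are in the supplement.

## 4 LOWER BOUND

Let $\mu$ be the unique positive solution of $\mu=\lambda+\gamma\mu/(1+\mu)$, and put $c_\star=1/(1+\mu)$. This is the limiting reliability in the isotropic linear model for which $\lambda$ is the optimal penalty. Every value in $(0,1)$ occurs, since $c_\star=1/\gamma$ when $\lambda=0$.

**Theorem 2** (Optimality of the exponent)**.** *Fix $\kappa>0$ and $\epsilon>0$. There exist $B<\infty$, $c\in(0,1)$ with $|c-c_\star|<\epsilon$, a function $|t|\le1$, and families $\mathcal P_n$ of distributions with the following properties. Every member has $x_i\sim N(0,I_p)$, $\mathbb Ey_i=0$ and $|y_i|\le B$. Every sequence of members satisfies Assumption 3 with limit $c$. Moreover,*

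$$\liminf_{n\to\infty}\ \inf_{\widetilde T}\ \sup_{\mathcal P_n}\ \mathbb P\Big(|\widetilde T-T(t,\zeta)|\ge n^{-\mathcal E_{c_\star}(\kappa)/2-\epsilon}\Big)\ge\frac12,\tag{7}$$

*where the infimum is over all estimators, including randomized ones. If $\kappa>\kappa_+(c_\star)$, the families can be chosen so that (7) holds with a positive constant in place of the power of $n$.*

These distributions satisfy the assumptions of Patil et al. (2022). The theorem therefore limits what any extension of their estimators can achieve.

**Proof overview.** We start from a linear model with a Gaussian coefficient vector. A small fraction of the responses is replaced by biased signs, whose bias is $\pm g(U)$. The function $g$ affects the target, but has little weight on the modes that can be estimated. To detect it, an estimator must also learn the signal direction. Two posterior draws of that direction have inner product close to $c_\star$, so the second moment of the likelihood ratio involves the same operator as the upper bound.

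## 5 APPLICATIONS TO THE ERROR DISTRIBUTION

The next two results show how far the distribution and quantile estimates of Patil et al. (2022) can be extended.

**Corollary 3** (Error distribution and extreme quantiles)**.** *Suppose Assumptions 1 and 3 hold, $|y_i|\le B$ for a known constant $B$, and $\kappa<\kappa_+(c)$. There are estimators $\widehat P$ and $\widehat Q$, built from (5), such that, in probability:*

*(a) the Lévy distance between $\widehat P$ and the law of $e_\lambda$ given $S_\zeta,X,y$ tends to zero;*

*(b) $P_\lambda((-\infty,\widehat Q])/\alpha\to1$.*

Upper quantiles follow by replacing $y$ with $-y$. Gaussianity of the prediction determines the probability in (b) only up to a factor $\exp(O(\sqrt{\log n}))$. Removing that factor requires learning how the response behaves at extreme predictions.

**Corollary 4** (Impossibility beyond the threshold)**.** *If $\kappa>\kappa_+(c_\star)$, the families in Theorem 2 can be chosen so that no estimator satisfies (a) along every sequence of their members, and likewise for (b).*

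## 6 DISCUSSION

Estimation noise makes ridge predictions less accurate, but it also makes their tail behavior easier to estimate. As the noise disappears, $c\to1$ and $\kappa_+\to1$, which recovers the limit for a fixed predictor.

Our rates are sharp in their exponents only, and we do not decide consistency at $\kappa=\kappa_+$. The lower bound uses models for which $\lambda$ is nearly optimal. It shows that the exponent cannot be improved as a function of the reliability, but a poorly tuned fit might be assessed further into the tail with help from a better one. Negative penalties, and $\lambda=0$ with $\gamma\le1$, are not covered. Finally, Gaussianity is essential to our proofs, and the threshold for other feature distributions remains open.

# Supplementary Material

Appendices A and B prove Theorems 1 and 2. Appendix C proves the corollaries, and Appendix D records standard results.

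We write $V=O_*(u_n)$ if, for every $q$, $\|V\|_{L^q}\le C_qu_n$ for all large $n$. For each $\epsilon>0$, this implies $|V|\le n^\epsilon u_n$ outside an event whose probability is smaller than every power of $n$. We call such events *negligible*. The symbol $\mathbb E_i$ integrates over observation $i$ only.

## A PROOFS RELATED TO Theorem 1

### A.1 Concentration of the Ridge Estimator

Put $\nu=\mathbb E[x_1y_1]$ and $R=\mathbb E(y_1-\widehat y_1)^2$.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold.*

*(i) Uniformly over deterministic unit vectors $v$, both $v^\top(b-\bar b)$ and $\|b\|^2-s^2$ are $O_*(n^{-1/2})$. The same holds with $b_{-1}=\Sigma^{1/2}\widehat\beta_{-1}$ in place of $b$. Also, $s=O(1)$ and $x_1^\top(\widehat\beta_{-1}-\widehat\beta_{-\{1,2\}})=O_*(n^{-1/2})$.*

*(ii) There are numbers $\mu_n\asymp1$ and $D_n$, depending only on $n,\Sigma,\lambda$, such that*

$$\|(\Sigma+\mu_nI)\mathbb E\widehat\beta-\nu\|=O(n^{-1/2}),\qquad s^2-\|\bar b\|^2=D_nR+O(n^{-1/2}).\tag{8}$$

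*(iii) Under Assumption 3 as well, $\mathbb P(|\widehat s-s|+|\widehat c-c_n|>n^{-1/2+\epsilon/2})=O(n^{-\epsilon})$ for $\epsilon\in(0,1/2)$.*

*Proof.* For an index set $A$, let $K_A$ and $\widehat\beta_A$ use only the observations in $A$. Put $\Pi_A=I-X_A^\top K_A^{-1}X_A/n$, so that $0\preceq\Pi_A\preceq I$, and write $\Pi$ for the full sample. For $j\notin A$, set

$$e_j=y_j-x_j^\top\widehat\beta_A,\qquad d_j=\lambda+x_j^\top\Pi_Ax_j/n.$$

With $A'=A\cup\{j\}$, block inversion gives $[K_{A'}^{-1}]_{jj}=1/d_j$ and $[K_{A'}^{-1}y_{A'}]_j=e_j/d_j$, as well as

$$\widehat\beta_{A'}=\widehat\beta_A+\frac{\Pi_Ax_je_j}{nd_j},\qquad \Pi_{A'}=\Pi_A-\frac{\Pi_Ax_jx_j^\top\Pi_A}{nd_j}.\tag{9}$$

We have $1/d_j=O_*(1)$. This is immediate for $\lambda>0$. For $\lambda=0$, $nd_j/r_{\min}$ stochastically dominates a chi-squared variable with $p-n$ degrees of freedom.

Let $W_A=y_A^\top K_A^{-1}y_A/n$. It is at least $\|\widehat\beta_A\|^2$, and it increases by $e_j^2/(nd_j)$ when $j$ is added. For the full sample, $W=n^{-1}\sum_jy_je_j/d_j$, where $e_j$ and $d_j$ use all the other observations. Hölder's inequality gives

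$$\|W\|_{L^q}\le C_q\|e_1\|_{L^{2q}}\le C_q'\big(1+\|W\|_{L^q}^{1/2}\big).$$

The left side is finite because $W\le\|y\|^2\operatorname{tr}K^{-1}/n$. Hence $\|\widehat\beta_A\|$ and $e_j$ are $O_*(1)$.

(i) Let $M$ be deterministic with bounded operator norm. Since $x_j$ is independent of $(\Pi_A,\widehat\beta_A)$, (9) shows that adding one observation changes each of

$$v^\top\widehat\beta_A,\qquad\widehat\beta_A^\top M\widehat\beta_A,\qquad\operatorname{tr}(M\Pi_A)/n$$

by $O_*(1/n)$. By Lemma 10, each is within $O_*(n^{-1/2})$ of its mean. Also, (9) gives $\|\widehat\beta_{-1}-\widehat\beta_{-\{1,2\}}\|=O_*(n^{-1/2})$, and this difference is independent of $x_1$. This proves (i).

(ii) Define

$$\mu_n=\lambda+\mathbb E\operatorname{tr}(\Pi\Sigma)/n,\qquad M=(\Sigma+\mu_nI)^{-1}\Sigma,\qquad D_n=\frac{\mathbb E\operatorname{tr}(M\Pi\Sigma)}{n\mu_n}.$$

We have $\mu_n\asymp1$, using $\operatorname{tr}\Pi=p-n$ when $\lambda=0$. Concentration of Gaussian quadratic forms, and of the traces above, gives

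$$d_1=\mu_n+O_*(n^{-1/2}),\qquad x_1^\top M\Pi_{-1}x_1/(nd_1)=D_n+O_*(n^{-1/2}).$$

Now use $\widehat\beta=n^{-1}\sum_jx_je_j/d_j$ and $\mathbb E_1[x_1e_1]=\nu-\Sigma\widehat\beta_{-1}$. Uniformly over unit vectors $v$,

$$\mu_nv^\top\mathbb E\widehat\beta=v^\top(\nu-\Sigma\,\mathbb E\widehat\beta)+O(n^{-1/2}),$$

which is the first claim. Similarly, $\mathbb E\widehat\beta^\top M\widehat\beta=\mathbb E[e_1x_1^\top M\widehat\beta/d_1]$. Expanding the last $\widehat\beta$ by (9) gives

$$\mu_n\mathbb E\widehat\beta^\top M\widehat\beta=\mathbb E(\nu-\Sigma\widehat\beta)^\top M\widehat\beta+D_nR+O(n^{-1/2}).$$

Since $(\Sigma+\mu_nI)M=\Sigma$, this reads $s^2=\nu^\top M\,\mathbb E\widehat\beta+D_nR+O(n^{-1/2})$. By the first claim, $\nu^\top M\,\mathbb E\widehat\beta=\|\bar b\|^2+O(n^{-1/2})$.

(iii) Apply Lemma 11 to $\widehat y_i^2$ and $(y_i-\widehat y_i)^2$. Their conditional means concentrate by (i). Thus $\widehat s^2-s^2$ and $\widehat R-R$ are $O(n^{-1/2})$ in $L^2$. The same holds for $\widehat R^{\rm sign}$ about its mean $R^{\rm sign}\ge1$.

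For random sign responses, $\bar b=0$ and $R^{\rm sign}=1+\mathbb E\|b_{-1}\|^2$. So (8) gives $D_n=1-1/R^{\rm sign}+O(n^{-1/2})$. For the actual responses, (8) gives $c_n=1-D_nR/s^2+O(n^{-1/2})$. Chebyshev's inequality finishes the proof. ∎

### A.2 Reduction to One Dimension

Put $\rho=\sqrt{c_n}$, $\sigma=\sqrt{1-c_n}$, $v_0=\bar b/\|\bar b\|$ and $U=v_0^\top z_0$. With $Z$ as in (6), define

$$m(u)=\mathbb E[t(y_0)\mid U=u],\qquad T^*(t,\zeta)=\mathbb E[m(U)\mid Z\ge\zeta].$$

Let $w$ be the normalized projection of $b$ onto $v_0^\perp$, choosing any unit vector there if the projection vanishes. Put $\widetilde b=\rho v_0+\sigma w$. Lemma 5(i) gives

$$\|b/s-\widetilde b\|=O_*(n^{-1/2}),\qquad v^\top w=O_*(n^{-1/2}),\tag{10}$$

uniformly over deterministic unit vectors $v$. By conditioning, $w^\top w'=O_*(n^{-1/2})$ for an independent copy $w'$. The same construction applied to $b_{-i}$ gives a unit vector $\widetilde b_{-i}$ with the same properties.

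**Lemma 6.** *Under Assumptions 1 to 3:*

*(i) for every deterministic $h\in L^2(\phi)$,*

$$\big\|\mathbb E_0[t(y_0)h(z_0^\top\widetilde b_{-i})]-\mathbb E[m(U)h(Z)]\big\|_{L^2}\le Cn^{-1/2}\|h\|_{L^2(\phi)};$$

*(ii) $\|T-T^*\|_{L^2}\le n^{-1/2+o(1)}$.*

*Proof.* Fix $u$. Let $z_\perp$ be the projection of $z_0$ onto $v_0^\perp$, and put $m_u(z_\perp)=\mathbb E[t(y_0)\mid U=u,z_\perp]$. Decompose $\chi\in L^2(\phi)$ orthogonally as $\chi(\xi)=\chi_0+\chi_1\xi+\chi_{\ge2}(\xi)$. Let $\Psi(r)=\mathbb E\chi_{\ge2}(\xi)\chi_{\ge2}(\xi')$ for standard normals with correlation $r$. Expansion in Hermite polynomials shows that $|\Psi(r)|\le r^2\|\chi\|^2_{L^2(\phi)}$. We claim that

$$\big\|\mathbb E_{z_\perp}[m_u(z_\perp)\chi(w^\top z_\perp)]-\chi_0m(u)\big\|_{L^2}\le C|\chi_1|n^{-1/2}+\big(\mathbb E\Psi(w^\top w')^2\big)^{1/4}.\tag{11}$$

The linear part contributes $\chi_1w^\top\mathbb E[m_u(z_\perp)z_\perp]$. The expectation is a deterministic vector of norm at most one, so (10) applies. For the remainder, regard $\chi_w=\chi_{\ge2}(w^\top\cdot)$ as an element of Gaussian $L^2$ space. Since $\|m_u\|\le1$,

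$$\mathbb E\langle m_u,\chi_w\rangle^2\le\|\mathbb E[\chi_w\otimes\chi_w]\|=\big(\mathbb E\langle\chi_w,\chi_{w'}\rangle^2\big)^{1/2}=\big(\mathbb E\Psi(w^\top w')^2\big)^{1/2}.$$

This proves (11).

(i) Take $\chi(\xi)=h(\rho u+\sigma\xi)$, with $w$ built from $b_{-i}$. The right side of (11) is at most $Cn^{-1/2}\|\chi\|_{L^2(\phi)}$. Integrate over $u$ using the Minkowski and Jensen inequalities.

(ii) Consider two half-spaces at distance $\zeta$ from the origin whose normals form an angle $\vartheta$. In polar coordinates, their symmetric difference has Gaussian measure at most $(\vartheta/\pi)e^{-\zeta^2/2}\le C\vartheta\zeta\alpha$. By (10), replacing $S_\zeta$ with $\{z_0^\top\widetilde b\ge\zeta\}$ therefore changes $T$ by $O_*(\zeta n^{-1/2})$.

Now take $\chi(\xi)=\mathbb I\{\xi\ge a\}/\alpha$ with $a=(\zeta-\rho u)/\sigma$. For a large constant $C$, the values $|u|>C\sqrt{\log n}$ contribute $O(1/n)$ to both $T$ and $T^*$ after this replacement. For the remaining values, $a^2=O(\log n)$. We have $\chi_1=\phi(a)/\alpha$, and Lemma 12 gives

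$$\Psi(r)=\chi_1^2\int_0^r\Big(\frac{e^{a^2x/(1+x)}}{\sqrt{1-x^2}}-1\Big)dx.$$

Thus $|\Psi(r)|\le C\chi_1^2r^2\log n$ for $|r|\le n^{-1/4}$. The event $|w^\top w'|>n^{-1/4}$ is negligible, and $|\Psi|\le\alpha^{-2}$ always. So (11) is at most $\chi_1n^{-1/2+o(1)}+O(1/n)$. Finally, the integral of $\chi_1$ against $\phi(u)\,du$ is $\sigma\phi(\zeta)/\alpha=O(\zeta)$. ∎

### A.3 The One-Dimensional Problem

In this subsection, $(U,Z)$, $f_j$ and $a_j$ may be defined using any sequence of reliabilities tending to $c$. Exact identities use the current value of $\theta$, and limiting exponents use its limit. Put $\ell^2=\tanh\theta$ and $g_j(u)=\ell^{-1/2}\psi_j(u/\ell)$. These functions form an orthonormal basis of $L^2(du)$.

**Lemma 7.** *(i) For a constant $C_\theta>0$, continuous in $\theta$, the conditional density of $U$ given $Z=z$ is*

$$C_\theta\sum_je^{-\theta j/2}f_j(z)g_j(u).$$

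*(ii) For each fixed $\omega>0$, $\sum_je^{-\omega j}a_j^2=n^{\kappa\tau(\omega)+o(1)}$. Even indices contribute at least half of this sum.*

*(iii) Put $x(\omega)=-\kappa\tau'(\omega)$. For each $\epsilon>0$, indices with $|j/\log n-x(\omega)|>\epsilon$ contribute a polynomially small fraction of the sum.*

*Proof.* (i) Write $c$ for the current reliability. After multiplication by $\sqrt{\phi(z)}$, the conditional density is proportional to

$$\exp\Big(-\frac{(1+c)z^2}{4(1-c)}-\frac{u^2}{2(1-c)}+\frac{\sqrt c\,zu}{1-c}\Big).$$

The relation $c=1/\cosh\theta$ gives

$$\frac{(1+c)k^2}{2(1-c)}=\frac{\ell^2}{1-c}=\coth\frac\theta2,\qquad\frac{\sqrt c\,k\ell}{1-c}=\frac1{\sinh(\theta/2)}.$$

So this is Mehler's kernel (Lemma 9) with parameter $\theta/2$, evaluated at $(z/k,u/\ell)$.

(ii) Let $M_\omega(z,z')=\sum_je^{-\omega j}f_j(z)f_j(z')$. By Mehler's formula, it is a positive constant times the exponential of a quadratic form, and $M_\omega(z,z)=Ce^{\tau(\omega)z^2/2}$.

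The sum equals $\mathbb EM_\omega(V,V')$, where $V,V'$ are independent copies of $Z$ given $Z\ge\zeta$. By Jensen's inequality and $\tau(\omega)<1$, it is at most $\mathbb EM_\omega(V,V)=O(e^{\tau(\omega)\zeta^2/2})$. Restricting to $V,V'\in[\zeta,\zeta+1]$ gives the lower bound $e^{\tau(\omega)\zeta^2/2-O(\zeta)}$. Now use $\zeta^2/2=(\kappa+o(1))\log n$.

By parity, the even terms sum to $\frac12\mathbb E[M_\omega(V,V')+M_\omega(V,-V')]$. This is at least half the total because $M_\omega>0$.

(iii) For small $\delta>0$, part (ii) at $\omega+\delta$ gives

$$\sum_{j\le(x(\omega)-\epsilon)\log n}e^{-\omega j}a_j^2\le n^{\delta(x(\omega)-\epsilon)+\kappa\tau(\omega+\delta)+o(1)}=n^{\kappa\tau(\omega)-\delta\epsilon+O(\delta^2)+o(1)}.$$

The upper tail is handled in the same way with $\omega-\delta$. ∎

Write $\mathcal E=\mathcal E_c(\kappa)$, and let $J=\log n/\theta+O(1)$. For $0<\omega<\theta$, part (ii) bounds $\sum_{j\le J+2}a_j^2$ by $n^{\omega/\theta+\kappa\tau(\omega)+o(1)}$. Optimizing over $\omega$ gives

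$$\sum_{j\le J+2}a_j^2\le n^{1-\mathcal E+o(1)}.\tag{12}$$

Next, $\int(1+x^2)\psi_j^2=j+3/2$, so Cauchy–Schwarz gives $\|g_j\|_{L^1}\le C\sqrt{j+1}$. Part (i) and $|m|\le1$ imply

$$|\mathbb E[m(U)h_{c_n}(Z)]-T^*|\le C\sum_{j>J}e^{-\theta j/2}|a_j|\sqrt{j+1}\le n^{-\mathcal E/2+o(1)}.\tag{13}$$

For the last step, use $|a_j|\le e^{\omega j/2}n^{\kappa\tau(\omega)/2+o(1)}$, sum the series, and optimize over $\omega\in(0,\theta)$.

### A.4 Proof of Theorem 1

Let $\mathcal N$ be the set of $(s',c')$ with $|s'-s|+|c'-c_n|\le n^{-1/2+\epsilon/2}$. On $\mathcal N$, the cutoff in (4) takes at most two values for large $n$. By a union bound, we may hold $J$ fixed at either value.

**An envelope for the weights.** Put $H(z)=\min\{e^{z^2/4},\sqrt n\}$. For $j\le J+2$ and parameters in $\mathcal N$, we have $|f_j|\le CH$. Indeed, $|\psi_j|\le1$ gives the first bound in the minimum, and $f_j(z)^2\le e^{\theta j}M_\theta(z,z)\le Cn$ gives the second.

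By the recurrences in Lemma 9, $f_j'$ and $zf_j$ are combinations of $f_{j\pm1}$ with coefficients $O(\sqrt{j+1})$. Likewise, $\partial_cf_j$ is a combination of $f_{j\pm2}$ with coefficients $O(j+1)$, and $\partial_ca_j$ is the same combination of $a_{j\pm2}$. Hence (12) gives, uniformly on $\mathcal N$,

$$|h_{c'}|+|h_{c'}'|+|zh_{c'}'|+|\partial_{c'}h_{c'}|\le n^{(1-\mathcal E)/2+o(1)}H.\tag{14}$$

Directly from the definition, $\int H^2\phi=O(\sqrt{\log n})$. Also, $H(az+a')\le CH(z)$ whenever $|a-1|$ and $|a'|$ are $O(n^{-1/4})$.

Write $h=h_{c_n}$. If $V_0$ is standard normal and $V-V_0=O_*(n^{-1/2})$, then

$$\|H(V)\|_{L^2}\le n^{o(1)},\qquad\|h(V)-h(V_0)\|_{L^2}\le n^{-\mathcal E/2+o(1)}.\tag{15}$$

To see this, fix a small $\delta>0$. On $|V-V_0|\le n^{-1/2+\delta}$, use (14) and the mean value theorem. The complementary event is negligible, and $H$ and $h$ are bounded by a power of $n$.

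By Lemma 5(i) and (10), the bounds (15) apply with $V_0=z_1^\top\widetilde b_{-1}$, and with $V$ equal to either $\widehat y_1/s$ or $x_1^\top\widehat\beta_{-\{1,2\}}/s$.

**Removing the estimated parameters.** Put $F_i=t(y_i)h(\widehat y_i/s)$. On the event $(\widehat s,\widehat c)\in\mathcal N$, (14) gives

$$\Big|\widehat T-\frac1n\sum_iF_i\Big|\le n^{-\mathcal E/2+\epsilon/2+o(1)}\cdot\frac1n\sum_iH(\widehat y_i/s).$$

The last average has expectation at most $n^{o(1)}$.

**From LOOCV to the target.** Consider the five quantities

$$\frac1n\sum_iF_i,\qquad\frac1n\sum_i\mathbb E_iF_i,\qquad\mathbb E[m(U)h(Z)],\qquad T^*,\qquad T.$$

Each is within $n^{-\mathcal E/2+o(1)}$ of the next in $L^2$. The first comparison follows from Lemma 11, (12) and (15). The second follows from (15), Lemma 6(i) and (12). The third is (13), and the fourth is Lemma 6(ii).

Markov's inequality and Lemma 5(iii) bound the probability in the theorem by $n^{-\epsilon/2+o(1)}+O(n^{-\epsilon})$. ∎

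## B PROOFS RELATED TO Theorem 2

### B.1 The Perturbation

For bounded $g$, let $\Gamma(q)=\mathbb Eg(\xi)g(\xi')$, where $\xi,\xi'$ are standard normals with correlation $q$. This is a power series in $q$ whose coefficients are the squared Hermite polynomial coefficients of $g$. If $(U,Z)$ has correlation $\sqrt c$, then $\Gamma(c)=\mathbb E(\mathbb E[g(U)\mid Z])^2$.

**Lemma 8.** *Let $c_n^\circ\to c\in(0,1)$, let $(U,Z)$ have correlation $\sqrt{c_n^\circ}$, and fix $\delta>0$. There are even functions $g=g_n$ with $|g|\le1/2$, $\mathbb Eg(U)=0$ and $\Gamma(c_n^\circ)\le n^{-1-\delta}$, such that*

$$\Delta:=\mathbb E[g(U)\mid Z\ge\zeta]\ge n^{-(\mathcal E_c(\kappa)+\delta)/2-o(1)}.$$

*If $\kappa>(1+\delta)\kappa_+(c)$, they can be chosen with $\liminf\Delta>0$.*

*Proof.* It suffices to construct $g$ with $|g|\le1/4$ and without the centering condition. Subtracting the mean can only decrease $\Gamma(c_n^\circ)$. It changes $\Delta$ by at most $n^{-(1+\delta)/2}$, which is harmless because $\mathcal E_c(\kappa)<1$.

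Fix $\omega\in(0,\theta]$. By Lemma 7(ii) and (iii), there are even indices $j=(x(\omega)+o(1))\log n$ with $e^{-\omega j}a_j^2\ge n^{\kappa\tau(\omega)-o(1)}$. Take $g$ to be a small constant times

$$\operatorname{sign}(a_j)\min\{1,n^{-(1+\delta)/2}e^{\theta j/2}\}\,g_j.$$

Lemma 7(i) gives the required bound on $\Gamma$, and

$$\Delta^2\asymp a_j^2\min\{e^{-\theta j},n^{-1-\delta}\}\ge n^{\kappa\tau(\omega)+\omega x(\omega)-\max\{\theta x(\omega),1\}-\delta-o(1)}.$$

The derivative of the objective in (3) is $x(\omega)-1/\theta$. There are three cases.

- If the maximizer is interior, choose it as $\omega$. Then $x(\omega)=1/\theta$.
- If the maximizer is $\theta$, choose $\omega=\theta$. Then $x(\theta)\ge1/\theta$.
- If the maximizer is zero, then $x(\omega)\le1/\theta$ throughout, and we let $\omega$ decrease to zero sufficiently slowly.

In each case, the exponent is $-\mathcal E_c(\kappa)-\delta-o(1)$.

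For the last claim, let $\pi=C_\theta\sum_je^{-\theta j/2}a_jg_j$ be the density of $U$ given $Z\ge\zeta$. It is uniformly bounded, being a mixture of normal densities with variance $1-c_n^\circ$. It puts mass at least $1/2$ on an interval of bounded length, so $\int\pi^2\asymp1$.

Start from $(\pi(u)+\pi(-u))/2$, which consists of the even terms, and delete those with $j\le(1+\delta)\log n/\theta$. Since $x(\theta)=\kappa/\sinh\theta>(1+\delta)/\theta$, Lemma 7(iii) shows that the deleted coefficients have polynomially small $\ell^2$ norm. There are $O(\log n)$ of them and the $g_j$ are uniformly bounded, so the deleted part tends to zero uniformly.

Let $g$ be a small constant times what remains. Then $|g|\le1/4$, and Lemma 7(i) gives $\Gamma(c_n^\circ)\le n^{-1-\delta}$. Finally, $\Delta=\int g\pi$ is at least a positive constant times $\frac12\int\pi^2-o(1)$. ∎

### B.2 The Family of Distributions

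**Isotropic formulas.** Let $\Sigma=I$. The identity $\operatorname{tr}\Pi=p-n+\lambda\operatorname{tr}K^{-1}$ and the proof of Lemma 5 give

$$\mu_n-\lambda=p/n-1+\lambda/\mu_n+O(n^{-1/2}),\qquad D_n=\frac{\mu_n-\lambda}{\mu_n(1+\mu_n)}.$$

Thus $\mu_n\to\mu$ and $D_n\to\gamma/(1+\mu)^2<1$. Up to errors $O(n^{-1/2})$, (8) becomes

$$\bar b=\frac{\nu}{1+\mu_n},\qquad s^2-\|\bar b\|^2=D_n\Big(\mathbb Ey_1^2-\frac{2\|\nu\|^2}{1+\mu_n}+s^2\Big).\tag{16}$$

So, to this accuracy, $(s,c_n)$ is a smooth function of $\mu_n$, $\|\nu\|$ and $\mathbb Ey_1^2$, provided $\|\nu\|$ stays away from zero.

Put $r^2=p/(p+n\lambda)$. When $\|\nu\|=r$ and $\mathbb Ey_1^2=1$, substitution in (16) gives $s^2=r^2/(1+\mu)+o(1)$ and $c_n\to c_\star$.

**Construction.** Fix $B>1$ and $\eta\in(0,1)$. Let $g$ be even, with $|g|\le1/2$ and Gaussian mean zero. For $\beta\ne0$ and a sign $\varsigma$, put $v_\beta=\beta/\|\beta\|$. Define $P_{\beta,\varsigma}$ by drawing $x\sim N(0,I_p)$ and then drawing the response as follows.

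- With probability $1-\eta$, clip $x^\top\beta+\sqrt{1-r^2}\,\xi$ to $[-B+1,B-1]$, where $\xi$ is an independent standard normal.
- With probability $\eta$, return $\pm B$ with probabilities $(1\pm\varsigma g(v_\beta^\top x))/2$.

Let $\mathcal P_n$ consist of these distributions with $|\|\beta\|-r|\le n^{-1/2}\log n$.

The response is bounded and has mean zero. Because $g$ is even, $\|\nu\|$ and $\mathbb Ey_1^2$ depend on neither $g$ nor $\varsigma$. They are Lipschitz functions of $\|\beta\|$. By (16), uniformly over $\mathcal P_n$,

$$(s,c_n)=(s_n^\circ,c_n^\circ)+O(n^{-1/2}\log n),\tag{17}$$

for convergent deterministic sequences that do not depend on $g$. By taking $B$ large and then $\eta$ small, we can make $c=\lim c_n^\circ$ arbitrarily close to $c_\star$, with $\lim s_n^\circ>0$. Rotational symmetry and (16) also show that $v_0=v_\beta$.

### B.3 Proof of Theorem 2

We may decrease $\epsilon$ so that $\mathcal E_{c_\star}(\kappa)/2+\epsilon<1/2$.

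**Posterior overlap.** Draw $\beta\sim N(0,r^2I_p/p)$. Then $P_{\beta,\varsigma}\in\mathcal P_n$ with probability tending to one. Let $\mathcal D$ be a sample of size $n$ from the unclipped linear model, and let $\beta'$ be a fresh posterior draw given $\mathcal D$.

Both $\beta$ and $\beta'$ have the prior as their marginal law. The posterior is Gaussian with covariance $r^2\Pi/p$, so, given $\mathcal D$,

$$\beta-\beta'\sim N(0,2r^2\Pi/p).$$

By (9), replacing one row of $X$ changes $\operatorname{tr}\Pi$ by at most one. Also, $\mathbb E\operatorname{tr}\Pi/p\to(\mu-\lambda)/\gamma=1-c_\star$. Apply the bounded differences inequality to this trace, and Gaussian concentration to $\|\beta\|$, $\|\beta'\|$ and $\|\beta-\beta'\|$. For every $c_1>c_\star$, there is $\eta_1>0$ such that, for large $n$,

$$\mathbb P(|v_\beta^\top v_{\beta'}|>c_1)\le e^{-\eta_1n}.\tag{18}$$

**Choice of constants.** Choose them in the following order.

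1. Take $\delta\in(0,\epsilon/2)$. If $\kappa>\kappa_+(c_\star)$, also require $\kappa>(1+\delta)\kappa_+(c_\star)$.
2. Take $\varrho\in(1/(1+\delta),1)$ and $c_1\in(c_\star,c_\star^\varrho)$, and let $\eta_1$ be as in (18).
3. Take $B$ large and $\eta<\eta_1$ small, so that $|c-c_\star|<\epsilon$, $c_1<c^\varrho$ and $\mathcal E_c(\kappa)<\mathcal E_{c_\star}(\kappa)+\epsilon/2$. If $\kappa>\kappa_+(c_\star)$, also require $\kappa>(1+\delta)\kappa_+(c)$.
4. Take $g$ from Lemma 8, using its last claim when $\kappa>\kappa_+(c_\star)$.

Hölder's inequality, applied to the power series of $\Gamma$, gives

$$\Gamma(c_1)\le\Gamma\big((c_n^\circ)^\varrho\big)\le\Gamma(c_n^\circ)^\varrho\,\Gamma(1)^{1-\varrho}=o(1/n).\tag{19}$$

**The sign cannot be identified.** Consider a more informative experiment. It reveals $\mathcal D$ and $n$ further pairs $(x_i',\iota_i)$, all independent given $\beta$. Here $x_i'\sim N(0,I_p)$, and $\iota_i$ equals zero with probability $1-\eta$ and $\pm1$ with probabilities $\eta(1\pm\varsigma g(v_\beta^\top x_i'))/2$.

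These data generate a sample from $P_{\beta,\varsigma}$. Use the $i$th observation of $\mathcal D$ with its response clipped if $\iota_i=0$, and use $(x_i',B\iota_i)$ otherwise.

Let $Q_\varsigma$ be the law of this experiment averaged over the prior, and let $Q_0$ be its law when $g=0$. Under $Q_0$, the further pairs are independent of $(\beta,\mathcal D)$. Therefore

$$\frac{dQ_\varsigma}{dQ_0}=\mathbb E_{\beta\mid\mathcal D}\prod_{i=1}^n\big(1+\varsigma\iota_ig(v_\beta^\top x_i')\big).$$

Under $Q_0$, we have $\mathbb E\iota_i=0$ and $\mathbb E\iota_i^2=\eta$. Using $|\Gamma(q)|\le\Gamma(|q|)\le1$, (18) and (19),

$$\mathbb E_{Q_0}\Big(\frac{dQ_\varsigma}{dQ_0}\Big)^2=\mathbb E\big(1+\eta\Gamma(v_\beta^\top v_{\beta'})\big)^n\le e^{n\Gamma(c_1)}+e^{(\eta-\eta_1)n}\to1.$$

Hence the total variation distance between $Q_+$ and $Q_-$ tends to zero. Every rule for guessing $\varsigma$ from the training sample errs with probability at least $1/2-o(1)$ for some member of $\mathcal P_n$.

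**The target identifies the sign.** Take $t(y)=\mathbb I\{y=B\}-\mathbb I\{y=-B\}$, so that $m=\varsigma\eta g$. Replacing $c_n$ with $c_n^\circ$ changes the law of $U$ given $Z=z$ by at most $C(1+|z|)|c_n-c_n^\circ|$ in total variation. By (17) and Lemma 6(ii), uniformly over $\mathcal P_n$,

$$\|T-\varsigma\eta\Delta\|_{L^2}\le n^{-1/2+o(1)}=o(\Delta).$$

So, outside an event of vanishing probability, an estimate within $\eta\Delta/2$ of $T$ has sign $\varsigma$. Our choices give $\Delta\ge n^{-\mathcal E_{c_\star}(\kappa)/2-\epsilon/2-o(1)}$, which proves (7). If $\kappa>\kappa_+(c_\star)$, then $\liminf\Delta>0$, which proves the last claim. ∎

## C PROOFS OF Corollaries 3 AND 4

### C.1 Proof of Corollary 3

Partition $[-B,B]$ into $O(\log n)$ intervals $I_l$ of length at most $1/\log n$, and pick $u_l\in I_l$. Consider the cutoff $\zeta$ and all multiples $\zeta'$ of $1/\log n$ within a large fixed distance of $\zeta$. Each has $\bar\Phi(\zeta')=\alpha n^{o(1)}$.

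Theorem 1 and Lemma 6(ii) hold along every sequence of functions and cutoffs of this kind, and hence uniformly over them. A union bound gives $\delta>0$ such that, with probability tending to one,

$$|\widehat T-T^*|+|T-T^*|\le n^{-\delta}\quad\text{for all these pairs }(\mathbb I_{I_l},\zeta').\tag{20}$$

We may also assume $|\widehat s-s|+|\|b\|-s|\le n^{-1/4}$.

(a) Let $\widehat P$ put mass proportional to $\max\{\widehat T(\mathbb I_{I_l},\zeta),0\}$ at $u_l-\widehat s\zeta$. By (20), the total error in the masses tends to zero. Given $S_\zeta$, we have $x_0^\top\widehat\beta-\widehat s\zeta\to0$ in probability. This proves (a).

(b) Let $\zeta_l(q)$ be the multiple of $1/\log n$ nearest to $(u_l-q)/\widehat s$. Define

$$\widehat F(q)=\sum_l\bar\Phi(\zeta_l(q))\,\widehat T(\mathbb I_{I_l},\zeta_l(q)),\qquad G(q)=\mathbb P(y_0-sZ\le q).$$

Let $\widehat Q$ minimize $|\widehat F(q)-\alpha|$ over $|q+\widehat s\zeta|\le B+1$.

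Consider the window $|q+s\zeta|\le B+2$. On it, $G(q)=\alpha n^{o(1)}$. The event $e_\lambda\le q$ says that $z_0^\top b/\|b\|\ge(y_0-q)/\|b\|$. Split according to $y_0\in I_l$ and round this cutoff up or down to the grid. By (20), both $P_\lambda((-\infty,q])$ and $\widehat F(q)$ lie between

$$G(q-C/\log n)-\alpha n^{-\delta/2}\quad\text{and}\quad G(q+C/\log n)+\alpha n^{-\delta/2}.$$

Next, $G(q)=\mathbb E\Phi((q-y_0+s\rho U)/(s\sigma))$. Concavity of $\phi\circ\Phi^{-1}$ and Jensen's inequality give $G'\le\phi(\Phi^{-1}(G))/(s\sigma)$. So $\Phi^{-1}\circ G$ has a bounded Lipschitz constant. It is $O(\sqrt{\log n})$ on the window, so a shift of $q$ by $C/\log n$ changes $G$ by a factor $1+o(1)$. Thus, uniformly on the window,

$$P_\lambda((-\infty,q])=(1+o(1))G(q),\qquad\widehat F(q)=(1+o(1))G(q).\tag{21}$$

Finally, $G$ takes the value $\alpha$ at a point within $B$ of $-s\zeta$. This proves (b). ∎

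### C.2 Proof of Corollary 4

Use the families of Appendix B with $\liminf\Delta>0$. It suffices to show that either conclusion of Corollary 3 would identify $\varsigma$.

(a) By Lemma 6(ii), the conditional probability of $y_0=-B$ given $S_\zeta$ is $\eta(1-\varsigma\Delta)/2+o_P(1)$. All other responses are at least $-B+1$. Given $S_\zeta$, we also have $e_\lambda+s_n^\circ\zeta-y_0\to0$ in probability. So the mass that a consistent $\widehat P$ assigns to $(-\infty,-s_n^\circ\zeta-B+1/2]$ would identify $\varsigma$.

(b) The first relation in (21) follows from Lemma 6(ii) without using Theorem 1, so it holds for every $\kappa$. A valid $\widehat Q$ must lie in the window with probability tending to one, since $P_\lambda((-\infty,q])/\alpha$ tends to zero or infinity at its endpoints.

For $q$ in the window, put $\zeta'=(-B-q)/s_n^\circ$. Responses other than $-B$ contribute $o(\bar\Phi(\zeta'))$ to $G(q)$. Hence, by (17),

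$$G(q)=\bar\Phi(\zeta')\Big\{\frac\eta2\big(1-\varsigma\,\mathbb E[g(U)\mid Z\ge\zeta']\big)+o(1)\Big\}.$$

Since $|g|\le1/2$, the relation $G(q)\sim\alpha$ forces $\zeta'-\zeta\to0$. The laws of $U$ given $Z\ge\zeta'$ and given $Z\ge\zeta$ are then within $o(1)$ in total variation, as both approach $N(\rho\zeta,\sigma^2)$. At $q=\widehat Q$ we would therefore have

$$\alpha/\bar\Phi(\zeta')=\eta(1-\varsigma\Delta)/2+o_P(1),$$

which identifies $\varsigma$. ∎

## D SUPPLEMENTARY RESULTS

**Lemma 9** (Hermite functions; see Thangavelu, 1993)**.** *The $\psi_j$ form an orthonormal basis of $L^2(\mathbb R)$, with $\psi_j(-x)=(-1)^j\psi_j(x)$ and $|\psi_j|\le1$. The functions $x\psi_j$ and $\psi_j'$ equal $\sqrt{j/2}\,\psi_{j-1}\pm\sqrt{(j+1)/2}\,\psi_{j+1}$, respectively. For $\omega>0$, Mehler's formula holds:*

$$\sum_je^{-\omega j}\psi_j(x)\psi_j(x')=\frac1{\sqrt{\pi(1-e^{-2\omega})}}\exp\Big(-\frac{x^2+x'^2}{2\tanh\omega}+\frac{xx'}{\sinh\omega}\Big).$$

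**Lemma 10** (Concentration under deletion)**.** *Let $F$ be a function of $n$ independent observations. Suppose that for each $j$ there is $F_{-j}$, not depending on observation $j$, with $F-F_{-j}=O_*(1/n)$ uniformly in $j$. Then $F-\mathbb EF=O_*(n^{-1/2})$.*

*Proof.* The $j$th Doob martingale increment has $L^q$ norm at most $2\|F-F_{-j}\|_{L^q}$. For $q\ge2$, Burkholder's (1973) inequality bounds the squared $L^q$ norm of the sum by $C_q$ times the sum of the squared $L^q$ norms of the increments. ∎

The next bound is a standard stability argument (see Bayle et al., 2020; Zou et al., 2026).

**Lemma 11** (Variance of a leave-one-out average)**.** *Let $F_i=F(y_i,x_i^\top\widehat\beta_{-i})$ and $F_i^{(j)}=F(y_i,x_i^\top\widehat\beta_{-\{i,j\}})$ be square integrable. Then*

$$\mathbb E\Big(\frac1n\sum_i(F_i-\mathbb E_iF_i)\Big)^2\le\frac{\mathbb EF_1^2}n+\mathbb E\big(F_1-F_1^{(2)}\big)^2.$$

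*Proof.* Put $V_i=F_i-\mathbb E_iF_i$, and define $V_i^{(j)}$ similarly. Both have zero mean under $\mathbb E_i$, and $V_i^{(j)}$ does not depend on observation $j$. Hence $\mathbb EV_1V_2=\mathbb E(V_1-V_1^{(2)})(V_2-V_2^{(1)})$. Apply Cauchy–Schwarz, and note that conditional centering does not increase the $L^2$ norm. ∎

**Lemma 12** (Plackett, 1954)**.** *For standard normals $\xi,\xi'$ with correlation $r\in(-1,1)$,*

$$\frac{\partial}{\partial r}\mathbb P(\xi\ge a,\ \xi'\ge a)=\frac{e^{-a^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$
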